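\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\wt}{\widetilde}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Nearly-Proper Learning for GMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li and Moitra showed that a distribution on the line that is $\eps$-close in total variation to a mixture of $k$ Gaussians can be learned in polynomial time, with error $\wt O(\eps)$, by a mixture of $\wt O(k)$ Gaussians. Their proof starts from a known piecewise polynomial density estimate and then searches for a mixture by localization, regression and dynamic programming. We show that no search is needed. An explicit formula approximates every piecewise polynomial density by a small Gaussian mixture. This gives a two-page proof of their theorem from the same starting point. The error improves to $O(\eps)$, and the number of components becomes linear in $k$.
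\end{abstract}

\section{Introduction}

A Gaussian mixture model (GMM) is most informative when it has few components, and few components are what make it hard to fit. Even in one dimension, the known algorithms that fit $k$ Gaussians to samples from an arbitrary $k$-GMM take time exponential in $k$. In contrast, an accurate piecewise polynomial estimate of the density can be found in polynomial time \citep{CDSS}.

\citet{LLM} bridged this gap by allowing a polylogarithmic factor more components. Starting from the piecewise polynomial estimate, they proceed in four stages. (1)~They learn well-conditioned mixtures using a net, regression in the Fourier domain and Carath\'eodory's theorem. (2)~They approximate the indicator of an interval by recursively merging a fine grid of Gaussians. (3)~They show that the unknown mixture becomes well-conditioned when it is localized inside suitable intervals, and that a few such intervals, with endpoints at sample points, carry most of its mass. (4)~They find these intervals by dynamic programming. The argument depends on a mixture being hidden behind the estimate. Can one ignore the hidden mixture and convert the estimate itself? We show that one can, and that this is much easier.

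\subsection{Learning and model selection}

We prove the main theorem of \citet[Theorem 1.1]{LLM} in a slightly stronger form. The notation $\wt O$ hides powers of $\log(k/\eps)$.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $0<\eps<1/2$. Suppose that a distribution $f$ on $\R$ is within total variation distance $\eps$ of some mixture of $k$ Gaussians. From $\wt O(k/\eps^2)$ samples of $f$, one can compute in time $\poly(k/\eps)$ a mixture $\wt\M$ of $O(k\log^5(1/\eps))$ Gaussians that, with probability at least $0.9$, satisfies
\[
\dtv(\wt\M,f)\le O(\eps).
\]
\end{theorem}

Nothing is assumed about the weights, means or variances. The original statement has $\wt O(k)$ components and error $\wt O(\eps)$. Approximate model selection follows as it does in \citet[Theorem 1.2]{LLM}.

\begin{corollary}\label{cor:test}
There is an absolute constant $C$ with the following property. Suppose that we can sample from and evaluate a density $f$. In time $\poly(k/\eps)$ we can distinguish, with probability at least $0.8$, between the cases
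\begin{enumerate}
\item $f$ is within distance $\eps$ of a mixture of $k$ Gaussians;
\item $f$ is at distance more than $C\eps$ from every mixture of at most $Ck\log^5(1/\eps)$ Gaussians.
\end{enumerate}
\end{corollary}

\subsection{From polynomials to Gaussians}

A function is \emph{$m$-piecewise degree $d$} if $\R$ splits into $m$ intervals on each of which it is a real polynomial of degree at most $d$. A \emph{Gaussian sum} is a finite linear combination of Gaussian densities with nonnegative coefficients. The new ingredient is the following deterministic statement.

\begin{theorem}\label{thm:convert}
Let $h$ be an integrable $m$-piecewise degree $d$ function, let $0<\eps<1/2$, and put $\ell=d+\log(1/\eps)$. In time $m\,\poly(\ell)$ one can compute a Gaussian sum $g$ with $O(m\ell^5)$ terms such that
\[
\norm{\,g-|h|\,}_1\le\eps\norm{h}_1 .
\]
\end{theorem}

\citet{LLM} caution that a good improper estimate need not certify that a small GMM is nearby. Theorem~\ref{thm:convert} shows that a piecewise polynomial estimate always does.

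\begin{remark}
An optional extra step lowers the exponent $5$ to $3$ in all three statements (Appendix~\ref{app:fewer}). Like \citet{LLM}, we compute with real numbers, and treat roots of polynomials and explicit one-dimensional integrals as available. Appendix~\ref{app:impl} explains why approximate values suffice.
\end{remark}

\subsection{Related work}

\paragraph{Learning Mixtures of Gaussians}
The closest work is \citet{LLM}, whose proof is the only earlier one we know. We keep its first step, the learner of \citet{CDSS}, and we share its use of the fact that a product of Gaussians is Gaussian. Its Theorem~2.7, which approximates an interval by Gaussians at geometrically varying scales, already gives the case $d=0$ of Theorem~\ref{thm:convert}. We use none of its lemmas, and we do not treat its separate theorem on Fourier-sparse interpolation.

Earlier, \citet{LS} post-processed a piecewise polynomial into exactly $k$ Gaussians in time exponential in $k$, and \citet{BSZ} gave an efficient algorithm with $O(k/\eps^3)$ components. \citet{ADLS} made the piecewise polynomial learner run in nearly linear time, and \citet{CL} extended it to Hellinger distance. The last two algorithms do not output mixtures.

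\paragraph{Approximation with Positive Coefficients}
Our tools are classical, and the contribution is the way they are combined. Lemma~\ref{lem:beta} is a special case of an observation of Lorentz on polynomials with positive coefficients (see \citealp{ES}), which is also used in real root isolation \citep[Chapter 10]{BPR}. Writing a negative power as an integral of exponentials or centered Gaussians over all scales, and then discretizing, is standard in numerical analysis \citep{BM}. So is the use of Gauss quadrature on dyadic blocks for this purpose \citep{JRLi}. The recent preprint \citet{Sharp} gives positive approximations by centered Gaussians for model functions with a power singularity. We use off-center Gaussians, which produce one-sided powers. Discretizing a Gaussian mixture by matching moments appears in \citet{GvdV} and is studied in depth by \citet{MWY}.

\section{Technical overview}

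\subsection{Positivity and products}

The difficulty in Theorem~\ref{thm:convert} is that the coefficients must be nonnegative, so a polynomial cannot simply be expanded into monomials. However, Gaussian sums are closed under addition, multiplication and affine changes of variable. We therefore build $|h|$ using these operations only.

Cut each piece of $h$ at the real parts of the roots of its polynomial. On each resulting interval, rescaled to $[0,1]$, the function $|h|$ is exactly a nonnegative combination of the functions $x^j(1-x)^{d-j}$. Each of these, extended by zero outside $[0,1]$, is a product of two one-sided powers.

A one-sided power is in turn a positive combination of dilates of one bump. Indeed, if $\phi\ge0$ is supported on $[1,3]$, the substitution $u=tx$ gives
\[
\int_0^\infty t^{-j}\phi(tx)\,\frac{dt}{t}=
\begin{cases}c_jx^j,&x>0,\\0,&x\le0,\end{cases}
\qquad\text{where } c_j=\int_1^3u^{-j}\phi(u)\,\frac{du}{u}.
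\]
We take $\phi$ to be a narrow Gaussian centered at $2$ and replace the integral by a quadrature rule.

\subsection{Reducing to an explicit function}

The samples enter only through the following result. It is also the starting point of \citet{LLM}, who quote it as their Theorem~2.9.

\begin{theorem}[\citealp{CDSS}]\label{thm:improper}
Suppose that $f$ is within total variation distance $\eps$ of a mixture of $k$ univariate Gaussians. From $\wt O(k/\eps^2)$ samples of $f$, one can compute in time $\poly(k/\eps)$ an $O(k)$-piecewise degree $O(\log(1/\eps))$ function $h$ such that $\norm{h-f}_1\le O(\eps)$ with probability at least $0.9$.
\end{theorem}

If $f$ has no density, $\norm{\cdot}_1$ is read as the total variation norm of a signed measure.

\subsection{Testing for model selection}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $C_0\eps$ be the error bound in Theorem~\ref{thm:main}. Run that algorithm, and answer 2 unless it returns a mixture $\wt\M$ of the promised size in the promised time. The distance $\dtv(\wt\M,f)$ is the mean of the $[0,1]$-valued variable $\max\{0,1-\wt\M(X)/f(X)\}$ for $X\sim f$. Hence $O(1/\eps^2)$ fresh samples estimate it to within $\eps$ with probability $0.9$. Answer 1 exactly when the estimate is at most $(C_0+1)\eps$. This works whenever $C$ is at least $C_0+2$ and at least the constant in the size bound.
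\end{proof}

\subsection{Paper organization}

Section~\ref{sec:powers} approximates one-sided powers. Section~\ref{sec:full} deduces Theorems~\ref{thm:convert} and~\ref{thm:main}. Neither section depends on the appendices.

\section{One-Sided Case: Approximating Powers}\label{sec:powers}

Fix integers $d\ge0$ and $L\ge d+2$, and set
\[
\phi(u)=e^{-L(u-2)^2},\qquad B=3^{d+1}L^2 .
\]
We have $0<\phi\le1$ everywhere, and $\phi(u)\le e^{-L+u}$ for $u\le0$. We will use the tail bounds
\begin{equation}\label{eq:tails}
\phi(u)\le e^{-L}\quad\text{for }u\notin[1,3],
\qquad\qquad
\int_{-\infty}^0\phi(tx)\,dx\le e^{-L}\quad\text{for }t\ge1 .
\end{equation}

\begin{lemma}\label{lem:power}
There are a set $\mathcal T\subset[1,2^L]$ of size $51L^2$ and functions $S_0,\dots,S_d$ with the following properties. Each $S_j(x)$ is a combination of the functions $\phi(tx)$, $t\in\mathcal T$, with nonnegative coefficients of sum at most $B$. In particular $0\le S_j\le B$. Moreover,
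\[
\int_{-\infty}^0S_j(x)\,dx+\int_0^1|S_j(x)-x^j|\,dx\le 7B\,2^{-L}.
\]
\end{lemma}

We first discretize the measure $dt/t$, using a textbook fact \citep[Sections 3.3 and 3.4]{Szego}.

\begin{fact}[Gauss quadrature]\label{fact:gauss}
Let $\omega$ be a positive continuous function on $[a,b]$ and let $n\ge1$. The $n$th orthogonal polynomial for $\omega$ has distinct roots $t_1,\dots,t_n\in(a,b)$, and there are weights $\lambda_i>0$ such that $\sum_i\lambda_iq(t_i)=\int_a^bq(t)\omega(t)\,dt$ for every polynomial $q$ of degree less than $2n$.
\end{fact}

\begin{claim}\label{claim:quad}
There is a positive measure $\nu$ on $[1,2^L]$, consisting of $51L^2$ atoms of total mass at most $L$, such that for all $x\in\R$ and $j=0,\dots,d$,
\[
\left|\int t^{-j}\phi(tx)\,d\nu(t)-\int_1^{2^L}t^{-j}\phi(tx)\,\frac{dt}t\right|\le2Le^{-L}.
\]
\end{claim}

\begin{proof}
On each block $[T,2T]$, for $T=1,2,4,\dots,2^{L-1}$, apply Fact~\ref{fact:gauss} with $\omega(t)=t^{-d-1}$ and $n=51L$. Let $\nu$ give the node $t_i$ mass $\lambda_it_i^d$. On each block, $\nu$ and $dt/t$ then give the same integral to $t^{-j}q(t)$ whenever $\deg q<100L$, because $t^{d-j}q(t)$ is a polynomial of degree less than $101L$. In particular both measures have total mass $L\ln2\le L$.

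Let $P(u)=\sum_{i<50L}(-z)^i/i!$ with $z=L(u-2)^2$, so that $\deg P<100L$. For $u\in[0,6]$ we have $0\le z\le16L$, and Taylor's theorem gives
\[
|\phi(u)-P(u)|\le\frac{(16L)^{50L}}{(50L)!}\le\Big(\frac{16e}{50}\Big)^{50L}\le e^{-L}.
\]
Now let $t\in[T,2T]$. If $x\in[0,3/T]$ then $tx\in[0,6]$, and otherwise $tx\notin[1,3]$. So for every real $x$,
\begin{equation}\label{eq:taylor}
\big|\phi(tx)-P(tx)\,1_{[0,3/T]}(x)\big|\le e^{-L}.
\end{equation}
On each block, replace $\phi(tx)$ by this approximation, which is a polynomial in $t$. The two integrals in the claim become equal, and each has changed by at most $Le^{-L}$, since $t^{-j}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\mathcal T$ be the support of $\nu$, and define
\[
S_j(x)=\frac1{c_j}\int t^{-j}\phi(tx)\,d\nu(t),
\qquad
c_j=\int_1^3u^{-j}\phi(u)\,\frac{du}u .
\]
Since $c_j\ge3^{-d-1}\int_{-1}^1e^{-L|v|}\,dv\ge3^{-d-1}/L$, the coefficients of $S_j$ sum to at most $L/c_j\le B$.

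Suppose that $3\cdot2^{-L}\le x\le1$, so that $[1/x,3/x]\subset[1,2^L]$. This subinterval contributes exactly $c_jx^j$ to $\int_1^{2^L}t^{-j}\phi(tx)\,dt/t$. The rest contributes at most $Le^{-L}$, by \eqref{eq:tails}. Claim~\ref{claim:quad} therefore gives
\[
|S_j(x)-x^j|\le3Le^{-L}/c_j\le3Be^{-L}.
\]
On $[0,3\cdot2^{-L}]$ we use the trivial bound $|S_j(x)-x^j|\le B$. Finally, $\int_{-\infty}^0S_j\le Be^{-L}$ by \eqref{eq:tails}. The three ranges together contribute at most $7B\,2^{-L}$.
\end{proof}

\section{Converting Piecewise Polynomials: Full Version}\label{sec:full}

\subsection{Building Blocks}

For $j=0,\dots,d$, define
\[
\beta_j(x)=x^j(1-x)^{d-j}\,1_{[0,1]}(x),
\qquad
R_j(x)=S_j(x)\,S_{d-j}(1-x).
\]
All the $R_j$ are nonnegative combinations of the same $O(L^4)$ functions
\[
G_{s,t}(x)=\phi(sx)\,\phi(t(1-x)),\qquad s,t\in\mathcal T .
\]
Each $G_{s,t}$ is the exponential of a strictly concave quadratic, and so is a positive multiple of a Gaussian density. Given $\eps$, we now take $L\ge d+2$ to be the least integer with
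\begin{equation}\label{eq:L}
14B^2\,2^{-L}\le4^{-d}\eps .
\end{equation}
Since $B=3^{d+1}L^2$, we have $L=O(d+\log(1/\eps))$.

\begin{corollary}\label{cor:product}
For $j=0,\dots,d$ we have $\norm{R_j-\beta_j}_1\le\eps\norm{\beta_j}_1$.
\end{corollary}

\begin{proof}
Both factors of $R_j$ take values in $[0,B]$, so
\[
|R_j(x)-\beta_j(x)|\le B\cdot
\begin{cases}
S_j(x),&x<0,\\
|S_j(x)-x^j|+|S_{d-j}(1-x)-(1-x)^{d-j}|,&0\le x\le1,\\
S_{d-j}(1-x),&x>1.
\end{cases}
\]
By Lemma~\ref{lem:power} and \eqref{eq:L}, the integral of the right side is at most $14B^22^{-L}\le4^{-d}\eps$. The Beta integral gives $\norm{\beta_j}_1=1/\big((d+1)\binom dj\big)\ge4^{-d}$.
\end{proof}

\subsection{A Structural Property of Polynomials}

\begin{lemma}\label{lem:beta}
Let $p$ be a real polynomial of degree at most $d$, none of whose complex roots has real part in $(0,1)$. Then $|p|=\sum_{j=0}^db_j\beta_j$ on $[0,1]$, with all $b_j\ge0$.
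\end{lemma}

\begin{proof}
The function $|p|$ is a positive constant times a product of factors $|x-a|$ and $|x-a|^2+b^2$, where $a,b$ are real and $a\notin(0,1)$. For such $a$ and for $x\in[0,1]$,
\[
|x-a|=|1-a|\,x+|a|\,(1-x).
\]
So on $[0,1]$, $|p|$ is a polynomial in $x$ and $1-x$ with nonnegative coefficients and total degree at most $d$. Multiply each monomial by a power of $x+(1-x)=1$ to raise its degree to $d$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Discard the pieces on which $h$ vanishes almost everywhere. The others are bounded, because $h$ is integrable. Cut each of them at the real parts of the roots of its polynomial. This leaves at most $m(d+1)$ intervals.

Let $I$ be one of these intervals. Affine changes of variable preserve Gaussian sums and relative $L^1$ errors, so we may assume that $I=[0,1]$. Lemma~\ref{lem:beta} gives $|h|1_I=\sum_jb_j\beta_j$ with $b_j\ge0$. Put $g_I=\sum_jb_jR_j$, which is a Gaussian sum with $O(L^4)$ terms. By Corollary~\ref{cor:product},
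\[
\norm{\,g_I-|h|1_I}_1\le\eps\sum_jb_j\norm{\beta_j}_1=\eps\int_I|h| .
\]
Hence $g=\sum_Ig_I$ has error at most $\eps\norm h_1$, and it has $O(m(d+1)L^4)=O(m\ell^5)$ terms. To compute it, we form $L$ quadrature rules, factor $m$ polynomials of degree at most $d$, and expand the products. This takes time $m\,\poly(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Obtain $h$ from Theorem~\ref{thm:improper}, and suppose that $\norm{h-f}_1=O(\eps)$, as happens with probability at least $0.9$. Theorem~\ref{thm:convert} gives a Gaussian sum $g$ with $O(k\log^5(1/\eps))$ terms. Since $f$ is nonnegative, $|h|$ is at least as close to $f$ as $h$ is. Therefore
\[
\norm{g-f}_1\le\eps\norm h_1+\norm{h-f}_1=O(\eps).
\]
Output $\wt\M=g/\norm g_1$. This normalization moves $g$ by $|1-\norm g_1|\le\norm{g-f}_1$, so $\dtv(\wt\M,f)=O(\eps)$. (If $g=0$ then $\eps=\Omega(1)$, and any single Gaussian will do.)
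\end{proof}

\begin{remark}
The conversion takes only $k\,\poly(\log(1/\eps))$ time. When $f$ has a density, we may use the learner of \citet[Theorems 1 and 43 of the arXiv version]{ADLS} in place of Theorem~\ref{thm:improper}. The whole algorithm then runs in time $\wt O(k/\eps^2)$.
\end{remark}

\appendix

\section{Reducing the Number of Components}\label{app:fewer}

This optional step applies Carath\'eodory's theorem to Taylor approximations, as \citet{LLM} do in their well-conditioned case.

\begin{claim}
Theorem~\ref{thm:convert} holds with $O(m\ell^3)$ terms. Consequently Theorem~\ref{thm:main} and Corollary~\ref{cor:test} hold with $\log^3(1/\eps)$ in place of $\log^5(1/\eps)$.
\end{claim}

\begin{proof}
For $t\in\mathcal T\cap(T,2T)$, let $\pi_t(x)=P(tx)1_{[0,3/T]}(x)$ as in \eqref{eq:taylor}, and put $\Pi_{s,t}(x)=\pi_s(x)\pi_t(1-x)$. These functions vanish outside $[0,1]$. Inside, they are piecewise polynomials of degree less than $200L$, with breakpoints among the $2L$ numbers $3/T$ and $1-3/T$. They therefore span a subspace of $L^1$ of dimension $O(L^2)$. By \eqref{eq:taylor}, $|G_{s,t}-\Pi_{s,t}|\le3e^{-L}$ on $[0,1]$. By \eqref{eq:tails}, $G_{s,t}$ has mass at most $2e^{-L}$ elsewhere. So $\norm{G_{s,t}-\Pi_{s,t}}_1\le5e^{-L}$.

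With $I=[0,1]$ as before, write $g_I=\sum a_{s,t}G_{s,t}$. Then
\[
\sum a_{s,t}\le B^2\sum_jb_j\le B^24^d\int_I|h| .
\]
Carath\'eodory's theorem gives new nonnegative coefficients, only $O(L^2)$ of them nonzero, with the same values of $\sum a_{s,t}$ and $\sum a_{s,t}\Pi_{s,t}$. They are found in time $\poly(L)$ by repeatedly eliminating a linear dependency. By \eqref{eq:L}, the replacement moves $g_I$ by at most $10e^{-L}B^24^d\int_I|h|\le\eps\int_I|h|$ in $L^1$. Running the construction with $\eps/2$ proves the claim.
\end{proof}

\section{Implementation of Computations}\label{app:impl}

Roots of polynomials can be approximated in time polynomial in the input size and the number of bits requested \citep{Pan}. We check that approximations are enough in both places where roots are used.

First consider a piece of $h$, rescaled to $[0,1]$, with polynomial $p$. Estimate the real parts of its roots to within $\eta=\eps/(d+1)^3$, and discard the $\eta$-neighborhoods of the estimates. At most $d+1$ intervals remain, and Lemma~\ref{lem:beta} applies to each. There $|p|=\pm p$, so the $b_j$ come from the coefficients of $p$ by a change of basis. Expanding $p$ in Legendre polynomials gives $\max_{[0,1]}|p|\le(d+1)^2\int_0^1|p|$. The discarded set has length at most $2d\eta$, so it carries at most a $2\eps$ fraction of the mass of the piece.

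Next consider the functions $S_j$, which depend only on $d$ and $L$. The quadrature rules come from the explicit moments of $t^{-d-1}$ by linear algebra and root finding. The constants $c_j$ come from integrating a Taylor series term by term. A small relative error $\eta$ in $t\ge1$ changes $\phi(tx)$ by $O(\eta)$ in $L^1$, because $\int|u\phi'(u)|\,du=O(1)$. Relative errors of $2^{-L}$ in the nodes and coefficients of $S_j$ therefore change it by $O(B2^{-L})$ in $L^1$. This affects only the constants in Lemma~\ref{lem:power}.

\end{document}
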